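# Ordered Submodularity out of Order: The Number of Rounds Needed to Build a Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered submodularity, introduced by Kleinberg, Ryu, and Tardos, models ranking problems in which the value of an item depends on its position and on the items above it. The greedy algorithm obtains half of the optimal value by filling the $k$ positions from top to bottom, each time choosing among $n$ items. The definition itself runs from top to bottom, and it allows the best item for a position to depend arbitrarily on the earlier choices. Must a good ranking therefore be computed in order?

We show that it need not be, and we determine how many rounds of parallel evaluations are required. A ratio of $\frac12-\varepsilon$ can be reached in $O(\varepsilon^{-2}\log(n/\varepsilon))$ rounds, however long the list is. For large catalogs and long lists, this is optimal in both $n$ and $\varepsilon$. For every fixed ratio below $\frac12$ and every relation between $n$ and $k$, the number of rounds needed with polynomially many evaluations is $\Theta(\min\{\log n,\sqrt k\})$. Finally, on long lists the best ratio attainable in $r$ rounds is $\Theta(n^{-1/(r+1)})$, for every $r$.

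## 1 Introduction

Search engines and recommender systems present their results as ranked lists, and readers give most of their attention to the top. Objectives such as user coverage and calibration are therefore functions of sequences. Kleinberg, Ryu, and Tardos [KRT22] identified a property that these objectives share, called *ordered submodularity*: replacing an item in a list loses at most the value that the item added when it was appended. They proved that, under this property, the greedy algorithm obtains at least half of the optimal value.

The greedy algorithm cannot begin work on position $i$ until it has settled positions $1,\dots,i-1$. It uses $nk$ evaluations of the objective, but they come in $k$ consecutive batches. In this paper we ask how much of this waiting is necessary.

**Motivation.** Evaluating a candidate list may mean running a simulation or an experiment on a population of users. Many lists can be tested at once, so the running time is governed by the number of batches, or *rounds*. For submodular set functions, logarithmically many rounds suffice [BS18]. The algorithms that achieve this rely on the fact that, as the solution grows, an item whose marginal gain has become small never recovers.

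Ordered submodularity offers nothing of this kind. If $g$ is *any* function from sequences to $[0,1]$, then $2|S|+g(S)$ is ordered-submodular. A change near the top of a list can thus rearrange the preferences of all lower positions arbitrarily. It is natural to suspect that work on the bottom of a list is wasted until the top is known.

**Building a list out of order.** We show that all positions can be optimized at the same time, and we prove matching lower bounds. The lower bounds hold for randomized algorithms making polynomially many evaluations.

1. A ratio of $\frac12-\varepsilon$ is attainable in $O(\varepsilon^{-2}\log(n/\varepsilon))$ rounds of $O(nk)$ evaluations. Conversely, $\Omega(\varepsilon^{-2}\log n)$ rounds are necessary once $n\ge\mathrm{poly}(1/\varepsilon)$ and $k\ge\mathrm{poly}(1/\varepsilon,\log n)$ (Theorem 13). The exact greedy ratio of $\frac12$ can require $\Omega(k^{1/4})$ rounds (Corollary 14).
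2. Every fixed ratio in $(0,\frac12)$ takes $\Theta(\min\{\log n,\sqrt k\})$ rounds (Theorem 10).
3. On sufficiently long lists, the best ratio in $r$ rounds is $\Theta(n^{-1/(r+1)})$, with constants independent of $r$ (Theorem 9).

The algorithms rest on a strengthening of the inequality behind the greedy analysis. It caps the loss at each position by that position's own contribution to the optimum. The errors of the $k$ positions then add up to a small fraction of the optimum, with no factor of $k$.

## 2 Related work

We first compare our results with earlier bounds, and then describe the techniques that we borrow.

### 2.1 Submodularity in sequences and in parallel

Kleinberg, Ryu, and Tardos (2023) improve their ratio for calibration objectives, to $1-\frac1e$ for mixed genres and to $\frac23$ for single genres under the Hellinger overlap [KRT23]. Udwani (2021) studies the related class of set functions with a *submodular order*, using algorithms that scan the ground set in that order [Udw21]. To our knowledge, no constant ratio in $o(k)$ rounds was known for general ordered-submodular functions.

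Balkanski and Singer (2018) introduce the round model for monotone submodular maximization under a cardinality constraint. They obtain a constant ratio in $O(\log n)$ rounds and prove that $\Omega(\log n/\log\log n)$ are needed [BS18]. A ratio of $1-\frac1e-\varepsilon$ is attainable in $O(\varepsilon^{-2}\log n)$ rounds [BRS19a, EN19, FMZ19], and in $O(\varepsilon^{-3}\log n\log k)$ rounds over a matroid of rank $k$ [BRS19b, CQ19]. The matroid algorithms apply to ranking objectives that extend to submodular functions of item–position pairs, given access to the extension. They do not cover the full class studied here.

Li, Liu, and Vondrák (2020) show that approaching $1-\frac1e$ is costly. Their lower bound is $\Omega(1/\varepsilon)$ rounds for $\varepsilon\gtrsim1/\log n$, and $\Omega(\varepsilon^{-1/3}\log^{2/3}n)$ for smaller $\varepsilon$ down to an inverse polynomial [LLV20]. For our larger class, the lower bound is the product of $\varepsilon^{-2}$ and $\log n$, and it meets the upper bound.

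### 2.2 Learning rules and hard instances

Radlinski, Kleinberg, and Joachims (2008) and Streeter and Golovin (2008) assign a separate learner to each position of a list [RKJ08, SG08]. Blum et al. (2008) show that no-regret play obtains half of the optimal welfare in Vetta's valid games [BHLR08, Vet02]. We use the same arrangement. However, a standard regret bound of $O(\mathrm{OPT}\sqrt{T\log n})$ per position would call for about $k^2\log n$ rounds, which is more than greedy uses.

Our first learner adapts the multi-scale rule of Bubeck et al. (2017) to scales that are not known in advance [BDHN17]. Our second is the Soft-Bayes update of Orseau, Lattimore, and Legg (2017) [OLL17]. Our third algorithm uses the reweighting method of Clarkson (1995) [Cla95].

Nested hidden layers, as in our first lower bound, appear in [BS18, LLV20]. Our second lower bound uses a smoothed form of Nemirovski's hard function for parallel convex optimization [Nem94, GN15], together with random signs in the spirit of Klein and Young [KY99]. Most of the work there lies in hiding a list of twice the typical value while preserving ordered submodularity.

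## 3 Definitions and a capped exchange inequality

Let $N$ be a set of $n\ge2$ items, and let $k\ge2$. We write $A\|B$ for concatenation, $s_i$ for the $i$th item of $S$, and $S_i$ for the prefix of length $i$. The *gain* of $s$ after $A$ is $\Delta(s\mid A)=f(A\|s)-f(A)$, and $x^+=\max\{x,0\}$. As in the greedy analysis of [KRT22], lists may repeat items.

**Definition 1** (Ordered submodularity [KRT22]). A nonnegative sequence function $f$ is **ordered-submodular** if, for all sequences $A,B$ and items $s,\bar s$,
$$\Delta(s\mid A)\ \ge\ f(A\|s\|B)-f(A\|\bar s\|B).$$

Taking $\bar s=s$ shows that gains are nonnegative. If the inequality holds for sequences of length at most $k$, then setting $f(S)=f(S_k)$ extends it to all sequences. We therefore consider only lengths up to $k$.

**Definition 2** (Rounds). An **$r$-round algorithm** submits $r$ batches of queries to $f$, each depending on the answers to earlier batches, and then outputs a list $S\in N^k$. It has **ratio** $\alpha$ if $\mathbb E f(S)\ge\alpha\cdot\mathrm{OPT}$ for every ordered-submodular $f$, where $\mathrm{OPT}$ is the maximum of $f$ on $N^k$.

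We write $Q\ge1$ for a bound on the total number of queries. "Polynomially many" means $Q\le(nk)^{O(1)}$. We may assume that an algorithm respects its budgets whatever answers it receives.

In this section and the next we assume $f(\emptyset)=0$, since a guarantee for $f-f(\emptyset)$ implies the same guarantee for $f$. Fix an optimal list $O=o_1\dots o_k$ and put $\tau_i=\Delta(o_i\mid O_{i-1})$, so that $\sum_i\tau_i=\mathrm{OPT}$.

**Lemma 3.** *For every $A\in N^k$,*
$$\mathrm{OPT}\le f(A)+\sum_{i=1}^k\min\{\tau_i,\ \Delta(o_i\mid A_{i-1})\}.$$

Without the caps $\tau_i$, this is the inequality underlying the proof in [KRT22].

*Proof.* Let $I=\{i:\tau_i\le\Delta(o_i\mid A_{i-1})\}$. We turn $O$ into $A$ one position at a time. First replace the positions in $I$, from the bottom up. When position $i$ is replaced, the prefix above it is still $O_{i-1}$, so the loss is at most $\tau_i$. Then replace the remaining positions from the top down. Now the prefix above position $i$ is already $A_{i-1}$, so the loss is at most $\Delta(o_i\mid A_{i-1})$. ∎

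## 4 Analysis of three parallel algorithms

Our first two algorithms follow the same scheme. In round $t$, each position $i$ holds a distribution $x_{t,i}$ on $N$. We draw a list $A^t$ by sampling all positions independently, and we query $f(A^t_{i-1}\|a)$ for all $i$ and $a$. Position $i$ then updates its distribution using the gains $w_{t,i}(a)=\Delta(a\mid A^t_{i-1})$.

Write $v_{t,i}=\langle x_{t,i},w_{t,i}\rangle$. Given the earlier rounds, the item drawn at position $i$ is independent of $A^t_{i-1}$. Hence
$$\mathbb E f(A^t)=\sum_i\mathbb E\,v_{t,i}.\tag{1}$$

### 4.1 Approaching the greedy ratio

We describe the update at one position, dropping the index $i$. The difficulty is that the position does not know its cap $\tau_i$, and the gains it sees may be on any scale.

Fix $\varepsilon\le\frac13$, and set $\gamma=\varepsilon^4/(4n^2)$ and $T=\lceil2\varepsilon^{-2}\ln(1/\gamma)\rceil$. The position keeps a weight $q_t(a,\sigma)\ge0$ for each item $a$ and each *scale* $\sigma\in\{2^j:j\in\mathbb Z\}$. The weights start at $0$ and always sum to at most $1$. It plays any distribution satisfying
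$$x_t(a)\ge\frac\varepsilon n+(1-\varepsilon)\sum_\sigma q_t(a,\sigma)\qquad\text{for all }a.$$

After seeing $w_t$, let $M_t=\max_aw_t(a)$ and $g_t(a,\sigma)=\min\{w_t(a),\sigma\}$. Let $W_t$ be the finite set of scales in $[\varepsilon M_t/(nT),\,2M_t/\varepsilon]$. The update is
$$q_t'(a,\sigma)=q_t(a,\sigma)\,e^{\varepsilon g_t(a,\sigma)/\sigma}+\gamma\mathbf 1[\sigma\in W_t],\qquad q_{t+1}(a,\sigma)=q'_t(a,\sigma)\,e^{-\varepsilon\lambda_t/\sigma},$$
where $\lambda_t\ge0$ is the smallest number for which the new weights sum to at most $1$.

**Lemma 4.** *Let $w_1,\dots,w_T$ be any nonnegative vectors, and let $V=\sum_tv_t$. For every item $a$ and every $\tau\ge0$,*
$$\sum_{t=1}^T\min\{w_t(a),\tau\}\le(1+4\varepsilon)V+3\varepsilon\tau T.$$

*Proof.* By the choice of $x_t$, we have $v_t\ge\varepsilon M_t/n$ and $v_t\ge(1-\varepsilon)\langle q_t,g_t\rangle$. Let $P_t=\sum_{a,\sigma}\sigma q_t(a,\sigma)$.

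We have $q_t'\ge q_{t+1}\cdot(1+\varepsilon\lambda_t/\sigma)$, and $q_{t+1}$ sums to $1$ whenever $\lambda_t>0$. This gives the first inequality below. For the second, we use that $e^{\varepsilon z}\le1+\varepsilon(1+\varepsilon)z$ on $[0,1]$ and that the scales in $W_t$ sum to at most $4M_t/\varepsilon$:
$$P_{t+1}+\varepsilon\lambda_t\le\sum_{a,\sigma}\sigma q_t'(a,\sigma)\le P_t+\varepsilon(1+\varepsilon)\langle q_t,g_t\rangle+\frac{4\gamma nM_t}{\varepsilon}\le P_t+\varepsilon\Big(\frac{1+\varepsilon}{1-\varepsilon}+\varepsilon\Big)v_t.$$
Since $P_1=0$, summing gives $\sum_t\lambda_t\le(1+4\varepsilon)V$.

Now assume $\tau>0$, and let $\sigma$ be the scale in $[\tau,2\tau)$. If some $M_t$ exceeds $nT\sigma/\varepsilon$, then $V\ge T\tau$ and we are done. We are also done if every $M_t$ is below $\varepsilon\tau$. Otherwise, let $t_0$ be the first round with $M_{t_0}\ge\varepsilon\tau$. Then $\sigma\in W_{t_0}$, so
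$$1\ge q_{T+1}(a,\sigma)\ge\gamma\exp\Big(\frac\varepsilon\sigma\Big(\sum_{t>t_0}g_t(a,\sigma)-\sum_t\lambda_t\Big)\Big).$$
The rounds after $t_0$ therefore contribute at most $\sum_t\lambda_t+\frac\sigma\varepsilon\ln\frac1\gamma\le(1+4\varepsilon)V+\varepsilon\tau T$. The rounds before $t_0$ contribute at most $\varepsilon\tau T$, and round $t_0$ contributes at most $\tau\le\varepsilon\tau T$. ∎

**Proposition 5.** *For every $\varepsilon\in(0,\frac12)$, a ratio of $\frac12-\varepsilon$ is attainable in $O(\varepsilon^{-2}\log(n/\varepsilon))$ rounds of $O(nk)$ queries.*

*Proof.* Run the update at every position and output the best of $A^1,\dots,A^T$. Sum Lemma 3 over these lists, and apply Lemma 4 at position $i$ with $a=o_i$ and $\tau=\tau_i$. This gives
$$T\cdot\mathrm{OPT}\le\sum_tf(A^t)+(1+4\varepsilon)\sum_{t,i}v_{t,i}+3\varepsilon T\cdot\mathrm{OPT}.$$
By (1), the ratio is at least $\frac{1-3\varepsilon}{2+4\varepsilon}\ge\frac12-3\varepsilon$. Replace $\varepsilon$ by $\varepsilon/3$. ∎

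### 4.2 A prescribed number of rounds

**Proposition 6.** *For every $r\ge0$, a ratio of $\frac14n^{-1/(r+1)}$ is attainable in $r$ rounds of $O(nk)$ queries.*

*Proof.* Let $T=r+1$. Each position starts from the uniform distribution and uses the update
$$x_{t+1}(a)=\tfrac12\,x_t(a)\big(1+w_t(a)/v_t\big).$$
The distributions keep full support, so $v_t=0$ only when $w_t=0$. In that case we read the quotient as $1$. We output $A^t$ for a uniformly random $t\le T$. The list $A^T$ is available after $r$ rounds, and the last update is needed only in the analysis.

Fix a position $i$, and let $d_{t,i}=(\tau_i-w_{t,i}(o_i))^+$. Then
$$\tau_i\le(v_{t,i}+d_{t,i})\Big(1+\frac{w_{t,i}(o_i)}{v_{t,i}}\Big)\qquad\text{and}\qquad\prod_{t=1}^T\Big(1+\frac{w_{t,i}(o_i)}{v_{t,i}}\Big)\le2^Tn,$$
the latter because $x_{T+1,i}(o_i)\le1$. Multiplying the first inequality over $t$ and applying the AM–GM inequality yields
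$$\tau_i\le2n^{1/T}\cdot\frac1T\sum_t(v_{t,i}+d_{t,i}).$$
Lemma 3 says exactly that $\sum_id_{t,i}\le f(A^t)$. Summing over $i$ and using (1), we obtain $\mathrm{OPT}\le4n^{1/T}\cdot\frac1T\sum_t\mathbb Ef(A^t)$. ∎

### 4.3 Short lists from large catalogs

When $\log n$ is large compared with $\sqrt k$, we can do better by running several greedy passes on small samples, each pass following closely behind the previous one.

**Proposition 7.** *For fixed $\varepsilon\in(0,\frac12)$, a ratio of $\frac12-\varepsilon$ is attainable in $O(\min\{\log n,\sqrt k\})$ rounds of $O(n^3k)$ queries.*

*Proof.* Let $c=\lceil\sqrt k\rceil$. If $\log_2n<c/\varepsilon$, use Proposition 5. Otherwise put $\beta=\lceil n^{1/c}\rceil$ and $T=\lceil c/\varepsilon\rceil$. Note that $\log_2\beta\ge1/\varepsilon$ and $\beta^c\le2^cn\le n^2$.

Each position keeps a weight for each item, initially $1$. Pass $t\le T$ builds a list $A^t$ from the top down. At position $i$, it draws $\beta$ items independently in proportion to that position's weights, and appends the drawn item of largest gain. It then multiplies by $\beta$ the position's weight for every item of $N$ whose gain is strictly larger.

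*Ratio.* By symmetry, a fresh draw strictly beats all $\beta$ draws with probability at most $1/(\beta+1)$. So each pass at most doubles the expected total weight at a position. Let $Z_i$ count the passes in which the weight of $o_i$ at position $i$ is raised. Then $\mathbb E\,\beta^{Z_i}\le2^Tn$, and Jensen's inequality gives
$$\mathbb EZ_i\le\frac{T+\log_2n}{\log_2\beta}\le\varepsilon T+c\le2\varepsilon T.$$
In all other passes, the gain of $o_i$ is at most that of the chosen item. Summing Lemma 3 over the passes gives $T\cdot\mathrm{OPT}\le2\sum_tf(A^t)+\sum_i\tau_iZ_i$. The best of the lists $A^t$ therefore has ratio $\frac12-\varepsilon$.

*Rounds.* Divide the positions into at most $c$ consecutive blocks of length at most $c$. A pass can handle a whole block in one round, as follows. It makes all draws for the block in advance and queries every sequence $A\|X\|a$. Here $A$ is its list above the block, $X$ is any choice of drawn items for the first $j$ positions of the block (with $j$ less than the block length), and $a\in N$. These are at most $c\beta^cn\le cn^3$ queries.

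Pass $t$ can handle block $b$ once it has handled block $b-1$ and pass $t-1$ has handled block $b$. We schedule this step in round $t+b-1$, for a total of at most $T+c$ rounds. ∎

## 5 Lower bound 1: Obtaining any fixed share of the optimum

Suppose that items have hidden levels of quality, and that an item is useful only while the value of the list is below a ceiling determined by its level. To distinguish level $j+1$ from level $j$, a query must first climb to the ceiling of level $j$. This requires many items of level at least $j$, so each round reveals only one more level.

### 5.1 Mathematical formulation

Fix an $r$-round algorithm, and let $R=r+1$ and $p=n^{-1/R}$. For each position $i$ and item $s$, draw an independent *level* $\rho_i(s)\in\{0,\dots,R\}$ with $\Pr[\rho_i(s)\ge j]=p^j$. Let $\theta,\delta>0$ be parameters satisfying $p(e^\theta-1)\le\theta\delta$, and set
$$h=1+\theta^{-1}\ln\big(k^3(Q+1)\big).$$

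For $1\le j\le R$, define $f^{(j)}(\emptyset)=0$ and, with $i=|A|+1$,
$$f^{(j)}(A\|s)=f^{(j)}(A)+\begin{cases}1&\text{if }\rho_i(s)\ge j,\\ \min\big\{1,\ (\delta i+h\rho_i(s)-f^{(j)}(A))^+\big\}&\text{otherwise.}\end{cases}$$
The objective is $f=f^{(R)}$. The auxiliary function $f^{(j)}$ depends only on the truncated levels $\min\{\rho_i(s),j\}$.

Each position has an item of level $R$ with probability $1-(1-1/n)^n\ge\frac12$. Hence $\mathbb E[\mathrm{OPT}]\ge k/2$.

### 5.2 Demonstration of ordered submodularity

Appending a given item at a given position applies a nondecreasing, $1$-Lipschitz map to the current value. Compositions of such maps have the same two properties. So, for fixed $A$ and $B$, there is such a map $\Psi$ with $f(A\|s\|B)=\Psi(f(A\|s))$ for all $s$. Gains are nonnegative, and therefore
$$f(A\|s\|B)-f(A\|\bar s\|B)\le\Psi(f(A\|s))-\Psi(f(A))\le\Delta(s\mid A).$$

### 5.3 Propositions 6 and 7 are tight

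Call a sequence $S$ *$j$-typical* if every interval $J$ of its positions contains at most $\delta|J|+h-1$ positions $i$ with $\rho_i(s_i)\ge j$.

**Lemma 8.** *If $S$ is $j$-typical, then $f(S)=f^{(j)}(S)\le\delta k+hj$.*

*Proof.* Write $F_i=f^{(j)}(S_i)$. Given $i$, let $i_0\in\{0,\dots,i\}$ be the last index with $F_{i_0}\le\delta i_0+h(j-1)$. An item of level below $j$ at a position in $(i_0,i]$ has gain zero, since otherwise that position would be a later choice of $i_0$. Typicality now gives
$$F_i\le F_{i_0}+\delta(i-i_0)+h-1\le\delta i+hj-1.$$
Thus, if $f(S_i)=F_i$, an item of level at least $j$ at position $i+1$ has gain $1$ under $f$ as well. The two recursions coincide on the other items, so the functions agree on all prefixes by induction. ∎

Consider an *ideal run* of the algorithm, in which the queries of round $j$ are answered by $f^{(j)}$. We regard the output as a query of round $R$. The queries of round $j$ are determined by the algorithm's coins and the levels truncated at $j-1$. Conditioned on these, the events $\rho_i(s_i)\ge j$ along a query are independent, and each has probability at most $p$. By the exponential Markov inequality, a given interval $J$ violates typicality with probability at most
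$$\exp\big(p(e^\theta-1)|J|-\theta(\delta|J|+h-1)\big)\le\frac1{k^3(Q+1)}.$$

There are at most $Q+1$ queries and $k^2$ intervals. So with probability at least $1-1/k$, every query of every round $j$ is $j$-typical. In that case, Lemma 8 shows that the real run equals the ideal run and that its output has value at most $\delta k+hR$. Since $f\le k$ always, the expected value of the output is at most $\delta k+hR+1$. Comparing with $\mathbb E[\mathrm{OPT}]\ge k/2$, the algorithm's ratio satisfies
$$\alpha\le2\delta+4hR/k.\tag{2}$$

First choose $\theta=1$ and $\delta=2p$. Then (2) reads $\alpha\le4n^{-1/R}+O(R\log(Qk)/k)$, which gives the following.

**Theorem 9.** *If $k\ge(r+1)\,n^{1/(r+1)}\log(Qk)$, then every $r$-round algorithm with $Q$ queries has ratio $O(n^{-1/(r+1)})$. Thus Proposition 6 is optimal up to an absolute constant.*

Next choose $\theta=1+\frac{\ln n}{2R}$ and $\delta=pe^\theta=e\sqrt p$. Suppose that $Q$ is polynomial and that $R\le c\min\{\ln n,\sqrt k\}$ for some $c\le1$. Then $h=O(R+\ln k)$, so (2) gives $\alpha\le2e^{1-1/(2c)}+O(c)$. This tends to $0$ with $c$, uniformly in $n$ and $k$. Together with Proposition 7, we obtain:

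**Theorem 10.** *Fix $\alpha\in(0,\frac12)$. With polynomially many queries, $\Theta(\min\{\log n,\sqrt k\})$ rounds are necessary and sufficient for ratio $\alpha$, as $\min\{n,k\}\to\infty$.*

## 6 Lower bound 2: Approaching the greedy ratio

We now plant a list worth slightly more than twice as much as any list the algorithm finds. By Lemma 3, the planted items must then have slightly above-average gains, so some information has to leak. We arrange that each round reveals one new random sign per item and position, and that the signs of planted items have bias only $\Theta(\varepsilon)$.

### 6.1 Mathematical formulation

Let $C$ be a sufficiently large absolute constant, and assume
$$\varepsilon\le\tfrac1{640},\qquad n\ge C\varepsilon^{-15},\qquad k\ge C\varepsilon^{-8}\log^2n\,\log(Qk).\tag{3}$$
Let $d$ be the largest odd integer not exceeding $(640\varepsilon)^{-2}$, let $G=\lfloor\frac12\log_2n\rfloor$, and set
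$$\mu=\frac1{8\sqrt d},\qquad R=dG,\qquad H=\frac{\mu k}{40R},\qquad L=\Big\lfloor\frac{\mu H}{40R}\Big\rfloor,\qquad\eta=\frac\mu8,\qquad\kappa=\frac{4LR}H.$$
Then $80\varepsilon\le\mu=O(\varepsilon)$, $R=\Theta(\varepsilon^{-2}\log n)$, and $1\le L=\Theta(\varepsilon^6k/\log^2n)$. We will also use
$$\kappa+\frac R{2H}\le\eta,\qquad8L\le3H-1,\qquad2L\le\eta k,\qquad L\le\frac{H^2}k.\tag{4}$$

**Signs and the planted list.** For each position $i$ and item $s$, draw an independent uniform vector $\zeta_i(s)\in\{\pm1\}^R$. Split its coordinates into $G$ groups of size $d$, and call $s$ *favored* at $i$ if every group has positive sum. This has probability $2^{-G}\ge n^{-1/2}$.

Independently for each $i$, choose $o_i$ uniformly among the favored items, or from $N$ if there are none. In this section, $O=o_1\dots o_k$ denotes this list. Position $i$ of $S$ is *planted* if $s_i=o_i$, and $m(S)$ is the number of planted positions.

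**The visible part.** Define $y(S)\in\mathbb R^R$ by $y(\emptyset)=0$ and
$$y(A\|s)=y(A)^++\zeta_{|A|+1}(s),$$
where the positive part is taken coordinatewise. Each coordinate is at least $-1$ and changes by an amount in $[-1,2]$ when an item is appended. Replacing one item changes each coordinate by at most $2$, on every prefix. For nonempty $S$, the coordinate $y_j(S)$ is the largest sum of $j$th signs over a nonempty suffix of $S$.

Let $u(S)=\Phi(y(S))$, where
$$\Phi(y)=\min_\pi\Big\{\sum_{\ell=1}^R\pi_\ell\,(y_\ell+3H\ell)+\frac H2\|\pi\|_2^2\Big\}$$
and $\pi$ ranges over probability vectors. Write $\pi(y)$ for the minimizer. Let $\Phi^{(j)}$ be the same minimum restricted to vectors supported on $\{1,\dots,j\}$. We need four facts.

* **(a)** $\Phi$ is nondecreasing, and $\Phi(y+c\mathbf 1)=\Phi(y)+c$. Hence appending an item lowers $u$ by at most $1$, and replacing an item changes $u$ by at most $2$. Also $u\ge3H-1\ge8L$.
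* **(b)** For $\zeta\in\{\pm1\}^R$, we have $|\langle\pi(y)-\pi(y'),\zeta\rangle|\le R\|y-y'\|_\infty/H$. Indeed, $\pi(y)$ is the Euclidean projection of $-(y_\ell+3H\ell)_\ell/H$ onto the simplex, and projections are nonexpansive.
* **(c)** For $\zeta\in\{\pm1\}^R$, we have $\Phi(y+\zeta)\ge\Phi(y)+\langle\pi(y),\zeta\rangle-\frac R{2H}$. By strong convexity, the expression minimized in $\Phi(y)$ is at least $\Phi(y)+\frac H2\|\xi\|_2^2$ at $\pi=\pi(y)+\xi$. It remains to note that $\frac H2\|\xi\|_2^2+\langle\xi,\zeta\rangle\ge-\frac R{2H}$.
* **(d)** If $y_j(S)\le H$, then $u(S)=\Phi^{(j)}(y(S))\le5HR$. The partial derivative with respect to $\pi_j$ is at most $3Hj+2H$, while for $\ell>j$ it is at least $3Hj+3H-1$, which is larger. So the minimizer puts no mass beyond $j$. Putting all mass on $j$ gives the upper bound.

**The hidden part.** The *credit* of position $i$ in $S$ is
$$z_i(S)=\langle\pi(y(S_{i-1})),\,\zeta_i(o_i)\rangle\in[-1,1].$$
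It is defined whether or not $i$ is planted. A *split* of $S$ consists of an index $p\in\{0,\dots,|S|\}$ and a set $I$ of at most $2L$ planted positions in $\{1,\dots,p\}$. Its *score* is
$$\sum_{i\in I}\big(3+z_i(S)\big)+\sum_{p<i\le|S|}\big(\mu-1+4\cdot\mathbf 1[s_i=o_i]\big).$$
Let $b(S)$ be the largest score of a split, and let $e(S)=\max\{u(S),b(S)\}$. The objective is
$$f(S)=(5+\eta)|S|+2\,(m(S)-L)^++e(S).$$

Since $b(S)\le4m(S)$ and $u(S)\ge8L$,
$$m(S)\le2L\quad\Longrightarrow\quad e(S)=u(S).\tag{5}$$
The split with $p=0$ gives $b(O)\ge(3+\mu)k$. By (4), it follows that
$$\mathrm{OPT}\ge f(O)\ge(10+\mu)k.\tag{6}$$

### 6.2 Demonstration of ordered submodularity

Let $\mathcal E$ be the event that every coordinate of $\sum_{i\in J}\zeta_i(o_i)$ is at least $2\mu|J|$, for every interval $J\subseteq\{1,\dots,k\}$ with $L\le|J|\le2L$.

**Lemma 11.** *The event $\mathcal E$ fails with probability at most $k^2Re^{-2\mu^2L}$. If it holds, then $\sum_{i\in J}z_i(S)\ge\mu|J|$ for every sequence $S$ and every interval $J$ of at least $L$ of its positions.*

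*Proof.* Let $X$ be a sum of $d$ uniform signs. Since $\mathbb EX^2=d$ and $\mathbb EX^4\le3d^2$, Hölder's inequality gives $\mathbb E|X|\ge\sqrt{d/3}$. Each sign of a favored item therefore has mean $\mathbb E|X|/d\ge1/\sqrt{3d}$. A position has no favored item with probability at most $e^{-\sqrt n}$. So each coordinate of $\zeta_i(o_i)$ has mean at least $1/\sqrt{3d}-2e^{-\sqrt n}\ge4\mu$. These vectors are independent across $i$, and the first claim follows from Hoeffding's inequality and a union bound.

For the second claim we may assume $|J|\le2L$, by cutting $J$ into pieces with lengths in $[L,2L]$. Let $\pi^0$ be the vector $\pi(y(S_{i-1}))$ at the first position $i$ of $J$. Each coordinate of $y$ moves by at most $4L$ along $J$. By (b), $z_i(S)\ge\langle\pi^0,\zeta_i(o_i)\rangle-\kappa$ for all $i\in J$. The sum is thus at least $(2\mu-\kappa)|J|\ge\mu|J|$. ∎

**Lemma 12.** *If $\mathcal E$ holds, then $f$ is ordered-submodular.*

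*Proof.* Let $S=A\|s\|B$, $S'=A\|\bar s\|B$, and $i=|A|+1$. We must show that $f(S)-f(S')\le\Delta(s\mid A)$.

Appending an item lowers $b$ by at most $1$, since we may keep the same split. With (a), this gives $e(A\|s)\ge e(A)-1$.

Next, if $(p,I)$ is an optimal split of $S$, then $(p,I\setminus\{i\})$ is a split of $S'$. By (b), each credit changes by at most $2R/H$, so the terms indexed by $I\setminus\{i\}$ lose at most $\kappa$ in total. Accounting for the term of position $i$,
$$b(S)-b(S')\le\kappa+\begin{cases}0&\text{if }s\ne o_i,\\3+z_i(S)&\text{if }s=o_i\text{ and }i\le p,\\4&\text{if }s=o_i\text{ and }i>p.\end{cases}\tag{7}$$
Recall also that $u(S)-u(S')\le2$. There are three cases.

**Case 1:** $s\ne o_i$. Then $m(S')\ge m(S)$, so $f(S)-f(S')\le\max\{2,\kappa\}=2$. On the other hand, $\Delta(s\mid A)\ge4$.

**Case 2:** $s=o_i$ and $m(A)\ge L$. Then $f(S)-f(S')\le2+(4+\kappa)$, while $\Delta(s\mid A)\ge(5+\eta)+2-1\ge6+\kappa$.

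**Case 3:** $s=o_i$ and $m(A)<L$. By (5), $e(A)=u(A)$. Since $y(A\|s)\ge y(A)+\zeta_i(o_i)$, facts (a) and (c) together with (4) give
$$\Delta(s\mid A)\ge5+\eta+z_i(S)-\frac R{2H}\ge5+z_i(S)+\kappa.$$
The middle term of $f$ loses at most $2$ in passing from $S$ to $S'$. It therefore suffices to prove $e(S)-e(S')\le3+z_i(S)+\kappa$. If $e(S)=u(S)$, the left side is at most $2$ and we are done. Otherwise $e(S)=b(S)$, and by (7) it suffices to find an optimal split of $S$ with $p\ge i$.

In this situation (5) gives $m(S)>2L$. As $m(S_i)\le L$, we have $|S|>i+L$. Suppose that an optimal split has $p<i$. Move $p$ to $p'=i+L$, and add all planted positions of $(p,p']$ to $I$. The result is a split, because $m(S_{p'})\le2L$.

Each planted position $j\in(p,p']$ changes the score by $z_j(S)-\mu$. Each other position of this interval changes it by $1-\mu\ge z_j(S)-\mu$. The interval has length at least $L$, so the total change is nonnegative by Lemma 11. Hence the new split is also optimal. ∎

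### 6.3 Proposition 5 is tight

Consider an algorithm with $r<R$ rounds, and regard its output as a query of round $r+1$. In the *ideal run*, a query $S$ of round $j$ receives the answer $(5+\eta)|S|+\Phi^{(j)}(y(S))$. Call this query *good* if $y_j(S)\le H$ and $m(S)\le L$. By (d) and (5), good queries receive their true values. We bound the probability that either condition fails in the ideal run.

The queries of round $j$ depend only on the algorithm's coins and the first $j-1$ coordinates of the sign vectors. They are therefore independent of the $j$th coordinates. By Hoeffding's inequality and a union bound over suffixes, each query has $y_j(S)>H$ with probability at most $ke^{-H^2/(2k)}\le ke^{-L/2}$.

Given all the signs, the ideal run is independent of $O$. If position $i$ has $n_i$ favored items, then $o_i$ equals any particular item with conditional probability at most $2/(1+n_i)$. Since $n_i$ is binomial with mean at least $\sqrt n$, we have $\mathbb E[1/(1+n_i)]\le1/\sqrt n$. By Markov's inequality,
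$$\sum_i\frac2{1+n_i}\le\frac L6$$
except with probability $12k/(L\sqrt n)$. When this holds, $m(S)$ is conditionally a sum of independent indicators with mean at most $L/6$. By the Chernoff bound, it exceeds $L$ with probability at most $2^{-L}$.

Altogether, the probability that $\mathcal E$ fails or that some query is not good is at most
$$k^2Re^{-2\mu^2L}+(Q+1)\big(ke^{-L/2}+2^{-L}\big)+\frac{12k}{L\sqrt n}\ \le\ \frac\mu{100}.$$
To check this inequality, note that (3) gives $\mu^2L=\Omega(C\log(Qk))$ and $R,1/\mu\le k$, which handles the first two terms. The last term is $O(\varepsilon^{-6}n^{-1/2}\log^2n)=O(\varepsilon^{-6}n^{-7/15})=O(C^{-7/15}\varepsilon)$.

Outside this event, the real run equals the ideal run. By (d), its output has value at most $(5+\eta)k+5HR=(5+\mu/4)k$. By (6), the fraction of the optimum that it obtains is at most
$$\frac{5+\mu/4}{10+\mu}\le\frac12-\frac\mu{44}.$$
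By Lemma 12, the algorithm's ratio $\alpha\le1$ applies to every instance satisfying $\mathcal E$. Averaging over instances gives
$$\alpha\le\frac12-\frac\mu{44}+\frac\mu{100}<\frac12-\frac\mu{80}\le\frac12-\varepsilon.$$
So a ratio of $\frac12-\varepsilon$ requires at least $R$ rounds.

**Theorem 13.** *Under assumption (3), every algorithm with $Q$ queries and ratio $\frac12-\varepsilon$ uses $\Omega(\varepsilon^{-2}\log n)$ rounds. Thus the number of rounds in Proposition 5 is optimal up to an absolute constant.*

For $n=k^2$ and polynomial $Q$, assumption (3) holds for all large $k$ with $\varepsilon=\Theta((\log^3k/k)^{1/8})$. An algorithm with ratio $\frac12$ also has ratio $\frac12-\varepsilon$, so the theorem applies to it.

**Corollary 14.** *For $n=k^2$, attaining the greedy ratio of $\frac12$ with polynomially many queries requires $\Omega(k^{1/4})$ rounds, whereas every fixed smaller ratio is attainable in $O(\log k)$ rounds.*

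## 7 Discussion

Ordered submodularity describes how the value of a list accumulates from the top down, but a good list can be computed without following that order. If every position learns from its own gains, the list comes within $\varepsilon$ of the greedy guarantee after a number of rounds that does not depend on its length. For long lists and large catalogs, no algorithm with polynomially many queries is faster by more than a constant factor.

Three questions remain. For short lists we have determined the number of rounds only for fixed $\varepsilon$, and the joint dependence on $k$ and $\varepsilon$ is open. Our lower bounds concern the full class of ordered-submodular functions, so coverage and calibration objectives may need fewer rounds. Finally, our algorithms use the freedom to repeat items, which lets positions sample independently. It would be interesting to know what can be achieved in logarithmically many rounds when all items must be distinct.
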